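# The Price of Missing Coefficients in Active Linear Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear programs $\max c^Tx$ s.t. $Ax\le b,\ x\ge0$ in which an arbitrary set of coefficients is unknown and must be bought as noisy samples. An algorithm tailored to one program only has to confirm a solution, whereas a general algorithm has to find one. For programs with bounded primal and dual solutions, we determine the best possible ratio between these two costs, up to logarithmic factors, in three settings.

1. For every pattern of unknown coefficients, with a primal-dual pair as the answer, the ratio is given by two simple statistics of the pattern.
2. For every pattern with at least as many constraints as variables, with only a primal solution as the answer, there is a similar formula.
3. For every assignment of prices and noise levels to the coefficients, with a primal-dual answer, the ratio is an explicit function of the prices.

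In the last two settings the benchmark includes the cost of measuring one coefficient accurately. A single algorithm, polynomial in the dimensions and the inverse tolerance, attains all three ratios.

## 1 INTRODUCTION

The numbers in a linear program often come from different sources. A feed producer learns the nutrient content of an ingredient from laboratory assays, supplies from field reports, and margins from market surveys. Other numbers are fixed by contract. Every measurement is noisy and has a price, and most measurements do not affect the production plan.

Zheng, Waggoner, Liu and Chen (2018) formalized this situation as *active information acquisition for linear optimization*. They treated two cases, in which only $b$ or only $c$ is unknown. They asked for a lower bound that accounts for non-binding constraints, for an extension to an unknown matrix, and for a treatment of samples with different prices and variances. Behind these is a broader question: can an algorithm buy only the information that the program at hand requires?

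The information a program requires can be defined as the expected cost of the best correct algorithm designed for that program. We call the factor lost by the best general algorithm the *competitive ratio*. It depends sharply on which coefficients are missing, and this paper determines how.

### 1.1 APPROACHES AND RESULTS

**Patterns.** Let $A$ be $m\times n$, and call its rows and columns *lines*. A line is *guarded* if its constant ($b_i$ for a row, $c_j$ for a column) is unknown. Two lines are *neighbors* if they cross at an unknown entry of $A$. Define:

- $\Delta$, the largest number of unguarded neighbors of any line;
- $k$, the number of unguarded lines that have an unguarded neighbor;
- $n_c$, the number of unknown entries of $c$.

Theorem 5.1 shows that the ratio is $\tilde\Theta(1+\Delta+k)$ for primal-dual answers, and $\tilde\Theta(1+\Delta+n_c)$ for primal answers when $m\ge n$. For $m\ge n$ and whole blocks unknown, this gives the following, up to logarithms.

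| Unknown | $b$ | $c$ | $b,c$ | $A$ | $A,b$ | $A,c$ | $A,b,c$ |
|---|---|---|---|---|---|---|---|
| Primal-dual answer | 1 | 1 | 1 | $m$ | $n$ | $m$ | 1 |
| Primal answer | 1 | $n$ | $n$ | $m$ | $n$ | $m$ | $n$ |

Even a tailored algorithm must inspect every guarded line to confirm a primal-dual pair, and this expense pays for the search along that line. Unguarded lines can hide a solution that is cheap to confirm and costly to find.

**Prices.** Theorem 5.1 also gives the ratio for arbitrary prices. Each coefficient enters through its price per sample multiplied by its variance, the product suggested by Zheng et al.

**Approach.** The noise in a constraint depends on the point where it is evaluated, so the cost of confirming a point is not convex. We use a relaxation that is convex for each budget. The algorithm solves the relaxation while halving its tolerance. Each line adjusts its own accuracy, so that no single line spends much more than the benchmark. Three families of hard programs show that the remaining overhead is necessary.

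## 2 RELATED WORK

**Information acquisition for linear programs.** The closest work is Zheng et al. (2018). Their bound for unknown $b$ depends on the path of the ellipsoid method. For unknown $c$, following Chen et al. (2017), they show that finding a solution can cost a factor of order $n$ more than their instance-wise lower bound. Gangrade et al. (2024) and Das and Basu (2024) study unknown constraints when each action gives feedback on all constraints. Bennouna et al. (2025) characterize which exact observations of $c$ determine the optimum.

**Pure exploration and games.** Degenne and Koolen (2019) and Poiani et al. (2025) treat problems with many correct answers as the error probability tends to zero. The search cost studied here disappears in that limit. For noisy matrix games, instance-dependent bounds are known for two columns (Maiti et al., 2023), for regret and pure equilibria (Ito et al., 2025), and for estimates with small bias (Jiang and Zhang, 2026). There, all entries are unknown and equally priced.

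**Priced information and techniques.** Asking for the optimal ratio at every price vector goes back to Charikar et al. (2002), who considered exact queries. Our potential argument adapts Grigoriadis and Khachiyan (1995). Experts with different scales appear in Bubeck et al. (2017), and sampling that exploits sparsity in Carmon et al. (2020). Our hard programs use the random selection argument for unique coverage (Demaine et al., 2008) and Levin's work investment strategy (see Goldreich, 2017).

## 3 MODEL AND PRELIMINARIES

### 3.1 THE PRICED PROBLEM

An instance is $\mathcal I=(A,b,c)$. Put $N=m+n$ and number the lines $1,\dots,N$. Write a primal-dual pair as $z=(z_0,y,x)\ge0$, with coordinates $0,\dots,N$ and $z_0=1$. Define the matrix $G$, with rows $0,\dots,N+2$, by
$$Gz=\big(c^Tx-b^Ty,\;\; bz_0-Ax,\;\; A^Ty-cz_0,\;\; z_0-\mathbf 1^Tx,\;\; z_0-\mathbf 1^Ty\big).$$
Its first $N+1$ rows form a skew-symmetric matrix. In a product $w\cdot z$ of vectors of lengths $N+3$ and $N+1$, the last two entries of $w$ are ignored.

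**Definition 3.1.** A pair $z$ is an *$\varepsilon$-solution* if $Gz\ge-\varepsilon\mathbf 1$. A vector $x\ge0$ is a *primal $\varepsilon$-solution* if $\|x\|_1\le1+\varepsilon$, $Ax\le b+\varepsilon\mathbf 1$, and $c^Tx\ge c^Tx'-\varepsilon$ for every feasible $x'$ with $\|x'\|_1\le1$. An instance is *regular* if its coefficients lie in $[-1,1]$ and it has a $0$-solution, denoted $z^\circ=(1,y^\circ,x^\circ)$.

The $x$-part of an $(\varepsilon/2)$-solution is a primal $\varepsilon$-solution, since $c^Tx'\le y^TAx'+\varepsilon/2\le b^Ty+\varepsilon/2\le c^Tx+\varepsilon$.

Each coefficient $q$ has a price $p_q\ge0$. Coefficients of price zero are known. For any other coefficient and any precision $\tau>0$, the algorithm may pay $p_q\tau$ for an independent draw from $\mathcal N(q,1/\tau)$. Let $P>0$ be the largest price. A *pattern* is a price vector with entries in $\{0,1\}$.

A source that sells whole samples of variance $\sigma^2$ at price $\pi$ corresponds to $p_q=\pi\sigma^2$. Insisting on whole samples costs at most one extra sample per coefficient. Indeed, purchases are rescaled increments of a Brownian motion with drift $q$. Whole samples reveal this motion on a grid, and the bridges between grid points can be simulated without knowing $q$.

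A program with known bounds on its coefficients and on an optimal primal-dual pair becomes regular after rescaling, which also rescales the prices and tolerances.

Let $p_{ij}$ be the price of the coefficient in entry $G_{ij}$, or zero if there is none. Put $p_i=p_{i0}$ and $R_{ij}=\sqrt{p_{ij}}$. The first $N+1$ rows of $R$ form a symmetric matrix, and its last two rows vanish. Throughout, $0<\varepsilon\le1$, $0<\delta\le0.01$ and $0/0=0$. Tildes hide fixed powers of $\ln(N/\varepsilon)$.

### 3.2 ALGORITHM SPECIFICATION

**Definition 3.2.** An algorithm is *$(\varepsilon,\delta)$-correct* if it halts almost surely on regular instances and, on every real instance, outputs an answer that is not an $\varepsilon$-solution with probability at most $\delta$. Let $\mathrm{Opt}_\varepsilon(\mathcal I)$ be the infimum of the expected cost on $\mathcal I$ over all $(\varepsilon,0.01)$-correct algorithms. The same definitions apply to primal answers.

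Thus an algorithm may rely on regularity for speed, but not for the validity of its answer.

**Definition 3.3.** The *competitive ratio with allowance $\beta$* is the infimum of all $\rho\ge1$ for which some $(2\varepsilon,0.01)$-correct algorithm has expected cost at most $\rho\,(\mathrm{Opt}_\varepsilon(\mathcal I)+\beta)$ on every regular $\mathcal I$.

We use two basic operations.

**Estimation.** The *amplitude* of a linear form $\sum_q u_qq$ is $a=\sum_q\sqrt{p_q}\,|u_q|$. Buying precision $a|u_q|/(V\sqrt{p_q})$ on each unknown $q$ gives an unbiased Gaussian estimate of variance $V$ at cost $a^2/V$. If $a=0$, the noise is generated internally.

**Checking.** The test $\mathrm{Check}(z,d,\varepsilon,\delta)$ estimates every $(Gz)_i$ to within $d_i$, with total failure probability $\delta$. It accepts if each estimate is at least $d_i-\varepsilon$. Unless the estimation fails, it accepts only $\varepsilon$-solutions, and it accepts whenever $Gz+\varepsilon\mathbf 1\ge2d$. Its cost is $O\big(\ln(N/\delta)\sum_i(Rz)_i^2/d_i^2\big)$.

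## 4 INSTANCE-WISE BOUNDS

### 4.1 LOWER BOUND

**Definition 4.1.** For regular $\mathcal I$, let $\mathrm{Low}_\varepsilon(\mathcal I)$ be the infimum of all $B\ge P$ for which some pair $z^*$ and some $w^*\ge0$ satisfy
$$Gz^*+\varepsilon\mathbf 1\ \ge\ w^*+Rz^*/\sqrt B,\qquad \sum_i p_i/(w^*_i)^2\le B. \tag{1}$$

The margin $w^*$ lets the budget $B$ confirm all the constants together. The margin $Rz^*/\sqrt B$ lets it confirm any one entire constraint.

We may take $w_i^*=0$ when $p_i=0$, and then (1) forces $w^*\le4\cdot\mathbf 1$. This gives the first inequality below. The choice $z^*=z^\circ$, $w^*=(\varepsilon/2)\mathbf 1$ gives the second:
$$\tfrac1{17}\Big(P+\sum_ip_i\Big)\le \mathrm{Low}_\varepsilon(\mathcal I)\le 36NP/\varepsilon^2. \tag{2}$$

**Theorem 4.1 (Instance lower bound).** If an $(\varepsilon,\delta)$-correct algorithm with primal-dual answers has expected cost $C$ on a regular $\mathcal I$, then
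$$\mathrm{Low}_\varepsilon(\mathcal I)\le P+2500\,C/\ln(1/\delta).$$

The algorithm's answer must usually remain valid under perturbations that it cannot detect. Averaging its answers then yields (1). The proof is in Appendix B.1.

### 4.2 MULTISCALE WEIGHTS ALGORITHM

**Background.** Suppose some approximate solution has slack $w_i$ on line $i$. Then that constraint need only be measured to accuracy about $w_i$. By skew-symmetry, every other approximate solution puts little weight on variable $i$, so the same accuracy suffices for that variable. The algorithm carries these widths from one tolerance to the next.

**Algorithm and results.** Let $J$ be the integer with $4\le2^J\varepsilon<8$, and set
$$\theta=\frac1{3200J},\quad \Phi_0=(2N+4)(J+1),\quad L=\frac{8\ln(40J\Phi_0)+16}{\theta},\quad T=\lceil(12L/\varepsilon)^2\rceil .$$

> **Algorithm 1 (Multiscale weights).** For $f=1,2,\dots$:
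>
> 1. Set $B=2^f(P+\sum_ip_i)$, $\eta=2^J\varepsilon$, $\lambda=1$ and $w=(\eta/2)\mathbf 1$.
> 2. Repeat $J$ times: $(z,w)\leftarrow\mathrm{Refine}(B,\eta,\lambda,w)$, then $\eta\leftarrow\eta/2$ and $\lambda\leftarrow\lambda-2\theta$.
> 3. If $w\cdot z\le42\varepsilon$, run $\mathrm{Check}\big(z,\ (w+Rz/\sqrt B)/4,\ 2\varepsilon,\ \delta/(2f^2)\big)$. If it accepts, output $z$.

> **Algorithm 2 (Refine).** Create one player for each column and each row of $G$. Player $h$ has width $w_h$, the entry of $w$ at its index. It starts with scale $\alpha_h=w_h$, score $\psi_h=0$ and meter $\mu_h=0$. Let
> $$\mathcal V=\Big\{v:\ w/8\le v\le4\cdot\mathbf 1,\ \ \sum_ip_i/v_i^2\le2B\Big\}.$$
> Repeat for $T$ rounds:
>
> 1. Give player $h$ a weight proportional to $e^{\psi_h}/\alpha_h$. Call the column weights $u$ and the row weights $s$, normalized so that $w\cdot u+w\cdot s=\eta$.
> 2. Let $v$ minimize $s\cdot v$ over $\mathcal V$. Define
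> $$D=G+\big((\varepsilon+\eta/4)\mathbf 1-v\big)e_0^T-(\lambda-\theta)R/\sqrt B .$$
> 3. The players' gains are $g=(D^Ts,-Du)$, with amplitudes $a=(R^Ts,Ru)$. Put $\nu_h=a_h/(\alpha_h\sqrt B)$.
> 4. For each $h$, buy an estimate $\hat g_h$ of variance $\alpha_h^2\max(1,\nu_h)\,T/L^2$.
> 5. Add $L\hat g_h/(\alpha_hT)-\max(1,\nu_h)/(2T)$ to $\psi_h$. Add $\min(\nu_h,\nu_h^2)/T$ to $\mu_h$.
> 6. If $\mu_h\ge1$, double $\alpha_h$ and reset $\psi_h$ and $\mu_h$ to zero.
>
> With bars denoting averages over the rounds, put $v'=\overline{u_0v}/\bar u_0$. Return $\bar u/\bar u_0$ and $v'/2+(\eta/4)\mathbf 1$.

Step 2 is a one-dimensional search for a Lagrange multiplier. The spending is controlled by the following quantity, which does not depend on the instance.

**Definition 4.2.** A pair $(\Lambda,\beta)$ is a *load bound* if there is a set $X$ of rows of $G$ such that
$$|X|\,B+\sum_{i\notin X}\frac{(Ru)_i^2}{w_i^2}\le\Lambda(B+\beta)$$
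whenever $B>0$, $\eta\ge\varepsilon$, $w\ge(\eta/2)\mathbf 1$, $\sum_ip_i/w_i^2\le8B$, $u\ge0$ and $w\cdot u\le\eta$.

**Theorem 4.2 (Cost of Algorithm 1).** Algorithm 1 is $(2\varepsilon,\delta)$-correct. On a regular $\mathcal I$, its expected number of rounds is $\tilde O(\varepsilon^{-2})$. For every load bound, its expected cost is
$$\tilde O\big(\Lambda\,(\mathrm{Low}_\varepsilon(\mathcal I)+\beta)\ln(1/\delta)\big).$$

*Proof sketch.* The weighted gains sum to zero, so no player accumulates a large gain. A mixture of $z^*$ and the previous point has positive margin, which forces the row weights to be small. The column weights then give a solution at the next tolerance. The meters limit each player's spending to $\tilde O(B)$. See Appendix B.2.

## 5 OPTIMAL COMPETITIVE RATIOS

For general prices, define
$$\kappa=\max_{j}\ \max_{S}\ \frac{\sum_{i\in S}p_{ij}}{P+\sum_{i\in S}p_i},$$
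where $j$ ranges over lines and $S$ over sets of lines.

**Theorem 5.1 (Main theorem).** Let $m,n\ge2$ and $\varepsilon\le(10N)^{-2}$.

- **(a)** For every pattern, the competitive ratio for primal-dual answers with allowance $1$ is $\tilde\Theta(1+\Delta+k)$.
- **(b)** For every pattern with $m\ge n$, the competitive ratio for primal answers with allowance $\varepsilon^{-2}$ is $\tilde\Theta(1+\Delta+n_c)$.
- **(c)** For every price vector, the competitive ratio for primal-dual answers with allowance $P\varepsilon^{-2}$ is $\tilde\Theta(1+\kappa)$.

Algorithm 1 attains the upper bounds, for all $m,n$ and all $\varepsilon\le1$. In (b) and (c) it does so even at tolerance $\varepsilon$ in place of $2\varepsilon$. In (b) its cost is in fact
$$\tilde O\big(\mathrm{Opt}_\varepsilon(\mathcal I)+(1+\Delta+n_c)/\varepsilon^2\big).$$

*Proof sketch.* The upper bounds combine Theorems 4.1 and 4.2 with three load bounds. For the lower bounds involving $\Delta$, $k$ and $\kappa$, we hide one favorable entry of $A$ among many. For $n_c$, we use a box whose objective can be confirmed by random spot checks but must be learned coordinate by coordinate. See Appendix C.

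**Discussion.** The allowance in (b) and (c) is the cost of measuring the most expensive coefficient to accuracy $\varepsilon$. It can change the answer. If $m=n$ and only the diagonal of $A$ is unknown, then (a) gives $\tilde\Theta(n)$ and (c) gives $\tilde\Theta(1)$. Part (a) therefore also covers programs whose confirmation costs far less than one accurate measurement.

**Comparison to static approach.** Let $A$ and $b$ be unknown at unit prices. Estimating every coefficient costs $\tilde O(mn/\varepsilon^2)$. By Lemmas C.1 and C.2, our cost is
$$\tilde O\Big(\sum_{i=1}^m(b_i-A_ix^\circ+\varepsilon)^{-2}+n/\varepsilon^2\Big).$$
Moreover, the proof of the upper bound in (b) perturbs only $b$, so it holds even against a benchmark that is told $A$. Up to logarithms, not knowing the matrix adds only $n/\varepsilon^2$ to the cost.

## 6 DISCUSSION AND FUTURE WORK

Our results assume Gaussian noise and a bound on the dual solution, whereas Zheng et al. bound only the primal solution. The ratios without a dual bound are not determined here. Neither are the ratios in (b) and (c) with a smaller allowance, or the ratio in (b) for $m<n$.

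Theorem 5.1 fixes the error probability. The search cost should matter less as $\delta$ decreases, and it would be interesting to find the exact tradeoff for each pattern. We have not optimized the logarithmic factors.

## A Change of Distribution Lemma

The following is the lemma of Kaufmann et al. (2016), adapted to purchases. Here $\mathrm{kl}$ denotes binary relative entropy.

**Lemma A.1.** Let $\mathcal I$ and $\mathcal I'$ agree on the known coefficients. Let $\tau_q$ be the expected total precision that an algorithm buys on $q$ under $\mathcal I$. If $E$ is the event that it halts with an answer in a given set, then
$$\tfrac12\sum_q\tau_q(q-q')^2\ge \mathrm{kl}\big(\Pr\nolimits_{\mathcal I}E,\ \Pr\nolimits_{\mathcal I'}E\big).$$
In particular, suppose the algorithm is $(\varepsilon,\delta)$-correct and $\sum_q\tau_q(q-q')^2\le\ln(1/\delta)/50$. Then under $\mathcal I$ its answer is wrong for $\mathcal I'$ with probability at most $1/6$.

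*Proof.* A purchase of precision $\tau$ has divergence $\tau(q-q')^2/2$. Apply the chain rule and data processing to the first $r$ purchases, and let $r\to\infty$. For the last claim, use $\mathrm{kl}(a,a')\ge a\ln(1/a')-\ln2$ and $0.01+\ln2/\ln100<1/6$. ∎

## B Proofs for the Instance-Wise Bounds

### B.1 Proof for Theorem 4.1

Assume $C=\sum_qp_q\tau_q$ is finite. Replace any vanishing $\tau_q$ by an arbitrarily small positive number. Put $t=\sqrt{\ln(1/\delta)/(50C)}$. Form three alternatives, in which each indicated coefficient $q$ moves by $t\sqrt{p_q}$:

- raise $A$ and lower $b$;
- lower $A$ and raise $c$;
- raise $b$ and lower $c$.

Let $Z$ be the answer under $\mathcal I$. Let $\mathcal G$ be the event that $Z$ is valid for $\mathcal I$ and for all three alternatives. Lemma A.1 gives $\Pr\mathcal G\ge0.49$. On $\mathcal G$ we have $GZ+\varepsilon\mathbf 1\ge tRZ$: the alternatives give this for the primal constraints, the dual constraints and row $0$, respectively. Hence $z^*=\mathbb E[Z\mid\mathcal G]$ satisfies $Gz^*+\varepsilon\mathbf 1\ge tRz^*$.

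For a line $i$ with $p_i>0$, let $\tau_i$ be the expected precision bought on its constant. Consider the alternative that lowers $G_{i0}$ by $t_i=\sqrt{\ln(1/\delta)/(50\tau_i)}$. With probability at least $0.49-1/6>0.3$, both $\mathcal G$ and $(GZ)_i+\varepsilon\ge t_i$ hold. Since $(GZ)_i+\varepsilon\ge0$ throughout $\mathcal G$, we obtain $(Gz^*)_i+\varepsilon\ge0.3t_i$.

Set $w_i^*=0.15t_i$ for these lines and $w_i^*=0$ otherwise. Averaging the two bounds gives $Gz^*+\varepsilon\mathbf 1\ge w^*+(t/2)Rz^*$. Both $4/t^2$ and $\sum_ip_i/(w_i^*)^2$ are at most $2500C/\ln(1/\delta)$, which proves (1) for the claimed budget. ∎

### B.2 Proof for Theorem 4.2

A wrong answer requires Check to fail, which has probability at most $\sum_f\delta/(2f^2)<\delta$. From now on, let $\mathcal I$ be regular.

The set $\mathcal V$ is convex and contains $4\cdot\mathbf 1$, so $v'\in\mathcal V$. Consequently, whatever the samples are, Algorithm 1 maintains
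$$(\eta/2)\mathbf 1\le w\le4\cdot\mathbf 1,\qquad\sum_ip_i/w_i^2\le8B,\qquad \tfrac12\le\lambda\le1. \tag{3}$$
Within Refine we have $2\varepsilon\le\eta<8$ and $\|u\|_1+\|s\|_1\le2$, and the entries of $D$ have magnitude at most $6$. Therefore $\alpha_h\ge\varepsilon$, $|g_h|\le12$, $a_h\le2\sqrt B$ and $\nu_h\le T$.

**Lemma B.1.** A call to Refine costs at most $4(J+1)L^2\Lambda(B+\beta)$. With probability at least $1-1/(20J)$,
$$\overline{D^Ts}\le\theta\big(w+R^T\bar s/\sqrt B\big),\qquad \overline{Du}\ge-\theta\big(w+R\bar u/\sqrt B\big), \tag{4}$$
where the first inequality is on coordinates $0,\dots,N$.

*Proof.* Call a period during which a player keeps one scale a *stint*. If the scale $\alpha$ is doubled, then $\sum\nu_h\ge T$ over that stint, so $\alpha\le\bar a_h/\sqrt B\le2$. Thus a player has at most $J+1$ stints, and their scales sum to at most $4(w_h+\bar a_h/\sqrt B)$. A meter never exceeds $2$.

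*Cost.* Each estimate costs $L^2B$ times the meter increment. Player $h$ therefore spends at most $2(J+1)L^2B$, and also at most $L^2\,\overline{a_h^2}/w_h^2$. Use the first bound for indices in $X$ and the second for the others. The load bound applies to $u$. By the symmetry of $R$, it also applies to $s$ with its last two entries removed. This gives the stated cost.

*Gains.* Let $\Phi$ be the sum of $e^{\psi}$ over all $\Phi_0$ possible stints. A finished stint keeps its last score before the reset, and a stint that has not begun has score zero.

In one round, the conditional expectation of an active term is multiplied by $e^{d_h}$, where $d_h=Lg_h/(\alpha_hT)$ and $d_h^2\le1/T$. The sum $\sum_he^{\psi_h}d_h$ is proportional to $u\cdot D^Ts-s\cdot Du=0$. Since $e^d\le1+d+d^2$ for $|d|\le1$, the final potential has expectation at most $e\Phi_0$. Put $H=\ln(40J\Phi_0)$. By Markov's inequality, every stint ends with score at most $H+1$, except with probability $1/(40J)$.

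For a stint, let $\xi$ be the total noise added to its score. Let $V=\sum\max(1,\nu_h)/T\le3$ be the sum of the conditional variances. Stints and variances are predictable, so $\mathbb Ee^{-\xi-V/2}=1$. Hence $-\xi-V/2\le H$ for all stints, except with probability $1/(40J)$.

Outside these two exceptional events, a stint with scale $\alpha$ and final score $\psi$ satisfies
$$\frac{L}{\alpha T}\sum g_h=\psi+(-\xi-V/2)+V\le2H+4 .$$
Summing over the stints of player $h$ gives $\bar g_h\le\theta(w_h+\bar a_h/\sqrt B)$, which is (4). ∎

Call $(z,w)$ *$(\eta,\lambda)$-good* if $z\ge0$, $z_0=1$ and
$$Gz+(\varepsilon+\eta)\mathbf 1\ge w+\lambda Rz/\sqrt B .$$

**Lemma B.2.** Assume (3), $\varepsilon\le\eta\le8$, and that $(z,w)$ is $(\eta,\lambda)$-good. Then $w\cdot z\le42\eta$. Moreover, if $u\ge0$ and $Gu\ge-(\varepsilon+\eta)u_0\mathbf 1-\theta w$, then $w\cdot u\le(84u_0+58\theta)\eta$.

*Proof.* The last two rows of $G$ give $\|z\|_1\le21$ and $\|u\|_1\le21u_0+8\theta$. By skew-symmetry, $w\cdot z\le z\cdot Gz+2\eta\|z\|_1\le42\eta$. Likewise,
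$$w\cdot u\le -z\cdot Gu+2\eta\|u\|_1\le(42\eta u_0+42\theta\eta)+(42\eta u_0+16\theta\eta).\qquad∎$$

**Lemma B.3.** Suppose $B>\mathrm{Low}_\varepsilon(\mathcal I)$, the input widths $w$ belong to an $(\eta,\lambda)$-good pair $(z,w)$, and (4) holds. Then Refine returns an $(\eta/2,\lambda-2\theta)$-good pair.

*Proof.* Take $z^*$ and $w^*\le4\cdot\mathbf 1$ from (1). Put
$$z^\sharp=\tfrac34z^*+\tfrac14z,\qquad v^\sharp=\tfrac34w^*+\tfrac18w .$$
Then $v^\sharp\in\mathcal V$ and
$$Gz^\sharp+(\varepsilon+\eta/4)\mathbf 1\ge v^\sharp+w/8+\lambda Rz^\sharp/\sqrt B .$$
In each round $s\cdot v\le s\cdot v^\sharp$, so
$$s\cdot Dz^\sharp\ge w\cdot s/8+\theta\,s\cdot Rz^\sharp/\sqrt B.$$
Average this over the rounds and compare it with the first inequality of (4), multiplied by $z^\sharp$. The terms containing $R$ cancel, leaving $w\cdot\bar s\le8\theta\,w\cdot z^\sharp$. By Lemma B.2, this is at most $680\theta\eta\le\eta/2$. The normalization now gives $w\cdot\bar u\ge\eta/2$.

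The second inequality of (4) reads
$$G\bar u+(\varepsilon+\eta/4)\bar u_0\mathbf 1\ge\bar u_0v'-\theta w+(\lambda-2\theta)R\bar u/\sqrt B. \tag{5}$$
Thus Lemma B.2 applies to $\bar u$. It gives $1/2\le84\bar u_0+58\theta$, so $\bar u_0\ge1/200$. It follows that $\theta w/\bar u_0\le w/16\le v'/2$. Dividing (5) by $\bar u_0$ and adding $(\eta/4)\mathbf 1$ proves the claim. ∎

To finish the proof, consider an iteration $f$ with $B>\mathrm{Low}_\varepsilon(\mathcal I)$. Initially $(e_0,w)$ is good, since $\eta-1\ge\eta/2+1$. By Lemmas B.1 and B.3, with probability at least $0.95$ the final pair satisfies
$$Gz+2\varepsilon\mathbf 1\ge w+Rz/(2\sqrt B).$$
Lemma B.2 then gives $w\cdot z\le42\varepsilon$, and Check accepts unless its estimates fail. The iteration therefore halts with probability at least $0.9$.

Whenever Check is run, it costs
$$O(\ln(Nf/\delta))\sum_i\min\{(Rz)_i^2/w_i^2,\ B\}.$$
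The load bound, applied to $z/42$ with $\eta=\varepsilon$, shows that the sum is $O(\Lambda(B+\beta))$.

By (2), the first budget above $\mathrm{Low}_\varepsilon(\mathcal I)$ is $O(\mathrm{Low}_\varepsilon(\mathcal I))$ and is reached within $O(\ln(N/\varepsilon))$ iterations. After that, the budget doubles at each iteration while the probability of continuing shrinks by a factor of at least ten. Summing the costs and the numbers of rounds proves the theorem. ∎

## C Proofs for the Competitive Ratios

### C.1 Proof for Theorem 5.1: Upper Bounds

**Lemma C.1.** For a pattern, $(O(1+\Delta+k),\,0)$ and $(O(1),\,\Delta/\varepsilon^2)$ are load bounds. For general prices, $(O(1+\kappa),\,P/\varepsilon^2)$ is a load bound.

*Proof.* In Definition 4.2 we always have $\|u\|_1\le2$.

For a pattern, $(Ru)_i\le2$, so the guarded lines contribute at most $32B$. Each guarded line has $w_j\ge1/\sqrt{8B}$. The total weight $U$ of $u$ on guarded lines is therefore at most $\eta\sqrt{8B}$. Row $0$ contributes $U^2/w_0^2\le32B$.

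For the first bound, let $X$ consist of the $k$ unguarded lines that have an unguarded neighbor. On the other unguarded lines, each $(Ru)_i$ is at most $U$, and their sum is at most $\Delta U$. They contribute at most $4\Delta U^2/\eta^2\le32\Delta B$.

For the second bound, take $X=\emptyset$. On the unguarded lines, each $(Ru)_i$ is at most $2$, and their sum is at most $2\Delta$. They contribute at most $16\Delta/\varepsilon^2$.

For general prices, take $X=\emptyset$. By Cauchy–Schwarz, $(Ru)_i^2\le2\sum_jp_{ij}u_j$. It suffices to bound $\sum_ip_{ij}/w_i^2$ for each $j$. For $j=0$ this is at most $8B$. For a line $j$, row $0$ contributes at most $4P/\varepsilon^2$. Let $S_t$ be the set of lines with $w_i^{-2}>t$. The lines contribute
$$\int_0^{4/\varepsilon^2}\sum_{i\in S_t}p_{ij}\,dt\le\kappa\int_0^{4/\varepsilon^2}\Big(P+\sum_{i\in S_t}p_i\Big)dt\le\kappa\,(4P/\varepsilon^2+8B).\qquad∎$$

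**Lemma C.2.** Let $\mathcal I$ be regular. Suppose a pair $z^*$ satisfies $Gz^*+\varepsilon\mathbf 1\ge w^*\ge0$, and $\sum_{i\in Y}p_i/(w_i^*)^2\le B'$ for a set $Y$ of lines. Then
$$\mathrm{Low}_{\varepsilon/4}(\mathcal I)=O\Big(B'+\Big(P+\sum_{i\notin Y}p_i\Big)\varepsilon^{-2}\Big).$$

*Proof.* Let $z=(z^*+7z^\circ)/8$ and $w=w^*/8+(\varepsilon/16)\mathbf 1$. Then $Gz+(\varepsilon/4)\mathbf 1\ge w+(\varepsilon/16)\mathbf 1$. Since $\|z\|_1\le5$, we have $Rz/\sqrt B\le(\varepsilon/16)\mathbf 1$ whenever $B\ge6400P/\varepsilon^2$. Finally, $\sum_ip_i/w_i^2\le64B'+256\sum_{i\notin Y}p_i/\varepsilon^2$. ∎

Part (a) follows from Theorems 4.1 and 4.2 and the first load bound.

For (c), run Algorithm 1 with parameter $\varepsilon/4$. Theorem 4.1 and Lemma C.2, with $Y$ the set of all lines, give $\mathrm{Low}_{\varepsilon/4}=O(\mathrm{Opt}_\varepsilon+P/\varepsilon^2)$. Now use the third load bound.

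For (b), take any $(\varepsilon,0.01)$-correct primal algorithm with expected cost $C$ on $\mathcal I$. Let $x^*$ be its mean answer conditioned on validity. Then $z^*=(1,y^\circ,x^*)$ is an $\varepsilon$-solution. The single-coefficient argument of Appendix B.1 applies to each unknown $b_i$, with $\mathcal G$ now the event of validity for $\mathcal I$. It supplies the hypothesis of Lemma C.2 with $Y$ the rows of $A$ and $B'=O(C)$. Hence
$$\mathrm{Low}_{\varepsilon/4}=O\big(\mathrm{Opt}_\varepsilon+(1+n_c)/\varepsilon^2\big).$$
Run Algorithm 1 with parameter $\varepsilon/4$, output $x$, and use the second load bound. ∎

### C.2 Proof for Theorem 5.1: Lower Bounds

Let $\varepsilon\le(10N)^{-2}$, and fix a $(2\varepsilon,0.01)$-correct algorithm $\mathcal A$. It suffices to prove a lower bound for each term in the three formulas.

**Tailored algorithms.** Suppose a test of one fixed answer accepts on a regular $\mathcal I$ with probability at least $1-3\varepsilon^4$. Suppose also that it accepts with probability at most $3\varepsilon^4$ on any instance where that answer is wrong at tolerance $\varepsilon$. Run the test, and upon rejection run Algorithm 1 with parameters $\varepsilon/4$ and $0.005$. This procedure is $(\varepsilon,0.01)$-correct. By (2) and the load bound $(N+3,0)$, the fallback costs $\tilde O(N^2P/\varepsilon^2)$ when it is used. Thus
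$$\mathrm{Opt}_\varepsilon(\mathcal I)\le\text{cost of the test}+\tilde O(P). \tag{6}$$

**A hidden entry.** Choose a set $Q$ of rows of $A$, another row $r\notin Q$, and a set $S$ of columns. Assign each $j\in S$ a row $i(j)\in Q$ with $p_{i(j)j}>0$. Put $\gamma=16|Q|\varepsilon\le1/N$. Define $\mathcal I_\emptyset$ by
$$\gamma\sum_{j:\,i(j)=i}x_j\le0\quad(i\in Q),\qquad-\sum_{j\in S}x_j\le-\tfrac12\quad(\text{row }r).$$
All other rows read $0\le1$. Set $c_j=0$ on $S$ and $c_j=-1$ elsewhere.

At tolerance $2\varepsilon$, the rows in $Q$ force $\sum_Sx_j\le1/8$, which contradicts row $r$. So every answer is wrong for $\mathcal I_\emptyset$. For $j\in S$, obtain $\mathcal I_j$ by changing $A_{i(j)j}$ to $-\gamma$. This instance is regular, with solution $z=(1,0,e_j)$.

Let $C$ be the largest expected cost of $\mathcal A$ on the instances $\mathcal I_j$. Cut $\mathcal A$ off before its spending exceeds $4C$. It then outputs an answer wrong for $\mathcal I_\emptyset$ with probability at least $0.74$ on each $\mathcal I_j$, and at most $0.01$ on $\mathcal I_\emptyset$. By Lemma A.1 and Pinsker's inequality, under $\mathcal I_\emptyset$ it buys expected precision at least $1/(2\gamma^2)$ on every $A_{i(j)j}$. Hence
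$$C\ge\frac1{8\gamma^2}\sum_{j\in S}p_{i(j)j}. \tag{7}$$

To confirm $z$, use Check at tolerance $\varepsilon/2$ and error $\varepsilon^4$, with $2d=Gz+(\varepsilon/2)\mathbf 1$ computed from $\mathcal I_j$. Row $i(j)$ has slack $\gamma$, and lines outside $Q\cup S$ have slack at least $1/2$. Since $y=0$, the dual constraints involve no entry of $A$. Using (6) and $N\le\gamma^{-2}$, for either type of answer we get
$$\mathrm{Opt}_\varepsilon(\mathcal I_j)=\tilde O\Big(\frac P{\gamma^2}+\frac1{\varepsilon^2}\sum_{l\in S}p_l+\frac1{\varepsilon^2}\sum_{i\in Q\setminus\{i(j)\}}(p_i+p_{ij})\Big). \tag{8}$$

The map $(A,b,c)\mapsto(-A^T,-c,-b)$ exchanges rows and columns and preserves primal-dual solutions. So for primal-dual answers, (7) and (8) also hold with the roles of rows and columns exchanged.

The transposed construction also works for primal answers when $Q=\{i\}$. Bound (8) is unchanged. The transpose of $\mathcal I_\emptyset$ has the feasible point $x_i=1/2$, $x_r=\gamma/2$, of value $\gamma/4$, and its objective is at most $x_r/2$. Any primal $2\varepsilon$-solution therefore has $x_r\ge\gamma/2-4\varepsilon=4\varepsilon$. In the transpose of $\mathcal I_j$, the constraint $\gamma x_i+x_r\le0$ forces $x_r\le2\varepsilon$. No answer is valid for both, which is all that (7) requires.

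**The terms $\kappa$ and $\Delta$.** Let $Q$ consist of the line attaining $\kappa$, and let $S$ be the corresponding set. We may discard members of $S$ whose crossing entry has price zero. Now $\gamma=16\varepsilon$, and (7) and (8) give a ratio of $\tilde\Omega(\kappa)$ for any allowance up to $P/\varepsilon^2$. This proves (c). For a pattern, taking $S$ to be the unguarded neighbors of a line shows that $\kappa\ge\Delta$. This gives the term $\Delta$ in (a) and (b).

**The term $k$.** By symmetry, assume that at least $k/2$ of the lines counted by $k$ are columns. For some $h$, at least $k/(2+2\log_2N)$ of these columns have between $2^h$ and $2^{h+1}$ unguarded neighbors. Put each unguarded row in $Q$ independently with probability $2^{-h-1}$. Each such column then has exactly one neighbor in $Q$ with probability at least $1/(2e)$.

Hence there are a set $Q$ of unguarded rows and a set $S$ of $\Omega(k/\log N)$ unguarded columns, each having a unique neighbor $i(j)\in Q$. If $Q$ contains every row, free one to serve as $r$: remove the row with the fewest assigned columns, together with those columns. At least half of $S$ remains.

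Both sums in (8) now vanish, so $\mathrm{Opt}_\varepsilon(\mathcal I_j)+1=\tilde O(\gamma^{-2})$. Bound (7) is $|S|/(8\gamma^2)$. This completes (a).

**The term $n_c$.** Let $S$ be the set of columns with unknown objective coefficient, and suppose $n_c\ge1$. Since $m\ge n$, we can impose $x_j\le1/n_c$ for each $j\in S$. All other rows read $0\le1$. For $\omega\in\{\pm1\}^S$, define $\mathcal I_\omega$ by $c_j=\gamma\omega_j$ on $S$ and $c_j=-1$ elsewhere, where now $\gamma=40\varepsilon$. This instance is regular. Its optimum has $x_j^\circ=1/n_c$, with multiplier $\gamma$, exactly where $\omega_j=1$.

Given an answer $x$, guess $\omega_j=1$ if $x_j\ge1/(2n_c)$ and $\omega_j=-1$ otherwise. If $x$ is a primal $2\varepsilon$-solution and a fraction $\phi$ of the guesses is wrong, then $\gamma(\phi/2-2\varepsilon n_c)\le2\varepsilon$. Thus $\phi\le0.11$, and the expected fraction of wrong guesses is at most $0.12$.

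Let $\tau_j(\omega)$ be the expected precision that $\mathcal A$ buys on $c_j$. By Lemma A.1 and Pinsker's inequality, the error probabilities for coordinate $j$ under $\omega$ and under $\omega$ with that sign flipped sum to at least $1-\gamma\sqrt{\tau_j(\omega)}$. Averaging over $\omega$ and $j$ gives
$$0.24\ge1-\gamma\sqrt{\bar C/n_c},$$
where $\bar C$ is the average expected cost. So $\mathcal A$ spends $\Omega(n_c/\varepsilon^2)$ on some $\mathcal I_\omega$.

It remains to show that $\mathrm{Opt}_\varepsilon(\mathcal I_\omega)=\tilde O(\varepsilon^{-2})$. We test the answer $x=0.995x^\circ$ on an arbitrary instance $(A',b',c')$ in two steps. All accuracy statements below hold together with probability at least $1-\varepsilon^4$, at the expense of a logarithmic factor in cost.

First, measure every coefficient to within $\xi=1/(1000n_c)$. Reject if any estimate differs from the value in $\mathcal I_\omega$ by more than $\xi$. This costs $\tilde O(N^4)=\tilde O(\varepsilon^{-2})$. If this step passes, all coefficients are within $2\xi$ of those of $\mathcal I_\omega$. Then $x$ is feasible, $c'$ is negative outside $S$, and every feasible $x'$ with $\|x'\|_1\le1$ has $x_j'\le1.005/n_c$ on $S$. Therefore
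$$c'^T(x'-x)\le0.4\varepsilon+1.005\,\zeta,\qquad\text{where }\ \zeta=\frac1{n_c}\sum_{j\in S}|c_j'-c_j| .$$
So $x$ is a primal $\varepsilon$-solution unless $\zeta>\varepsilon/2$.

Second, put $t_h=2^h\varepsilon/4$. For each $h=0,\dots,J-1$, draw $\lceil4\cdot2^hJ\ln(1/\varepsilon)\rceil$ uniform indices from $S$. Measure each selected $c_j'$ to within $t_h/2$, and reject if the estimate differs from $c_j$ by more than $t_h/2$. This costs $\tilde O\big(\sum_h2^h/t_h^2\big)=\tilde O(\varepsilon^{-2})$.

Let $f_h$ be the fraction of indices with $|c_j'-c_j|>t_h$. All differences are at most $1\le t_J$, so $\zeta\le t_0+\sum_{h<J}t_hf_h$. If $\zeta>\varepsilon/2=2t_0$, then $f_h>2^{-h}/J$ for some $h$. The draws at that level miss all such indices with probability at most $\varepsilon^4$, and otherwise the test rejects.

On $\mathcal I_\omega$ itself, both steps pass whenever the estimates are accurate. By (6), $\mathrm{Opt}_\varepsilon(\mathcal I_\omega)=\tilde O(\varepsilon^{-2})$. The ratio is therefore $\tilde\Omega(n_c)$, which completes (b). ∎
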